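# Approximating the Nearest Real Matrix Polynomial of Prescribed McCoy Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a real $n\times n$ matrix polynomial and an integer $r$, lower McCoy rank approximation asks for a nearest real matrix polynomial, in the Frobenius norm, whose Smith form contains at most $n-r$ ones. We give a Las Vegas algorithm that comes within a factor $O(\log^{3/2}(2r))$ of the global infimum, up to an additive tolerance $\varepsilon$. The perturbations may be unstructured or subject to positive column degree bounds. On rational input the expected running time is polynomial in the input size and $\log(1/\varepsilon)$, with an exponent independent of $r$.

The main step is an approximate Eckart–Young theorem for real perturbations of complex matrices, in which a semidefinite program replaces the SVD. We also prove that, when $r$ is part of the input, approximation within some constant factor greater than one is NP-hard, even for pencils with unstructured perturbations.

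## 1. Introduction

Unimodular row and column operations bring every $\mathcal A\in\mathbb R[t]^{n\times n}$ to its Smith form $\operatorname{diag}(s_1,\dots,s_n)$, where $s_1\mid s_2\mid\cdots\mid s_n$. The number of ones on the diagonal is the *McCoy rank* of $\mathcal A$. It is at most $n-r$ exactly when $\mathcal A(\omega)$ has an $r$-dimensional space of null vectors for some $\omega\in\mathbb C$. For $r\ge2$, a generic error in the coefficients destroys this structure. With inexact data one therefore asks how far away the structure is.

Giesbrecht, Haraldson and Labahn (2018) posed this question for real perturbations in the Frobenius norm, and developed iterations that converge locally. They observed that the problem is NP-hard under general affine constraints on the coefficients. Their work leaves open whether an efficient method can offer a global guarantee, and whether the problem remains hard once those constraints are removed.

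The difficulty comes from non-real eigenvalues. At a real $\omega$, the best perturbation is given by an SVD. At $\omega=i\gamma$ with $0<\gamma<1$, however, a real pencil $\Delta_0+t\Delta_1$ takes the value $\Delta_0+i\gamma\Delta_1$. Changing imaginary parts then costs $1/\gamma$ times as much as changing real parts, and the Eckart–Young theorem no longer applies.

In the spectral norm this difficulty was resolved by the real stability radius formula of Qiu et al. (1995) and the real perturbation values of Bernhardsson, Rantzer and Qiu (1998); see also Genin, Ştefan and Van Dooren (2002) and Lam and Davison (2009). A spectral norm minimizer can be chosen of rank at most $2r$. At a given $\omega$, this approximates the Frobenius problem within a factor $\sqrt{2r}$. We know of no better polynomial-time guarantee for unrestricted $r$.

Other related work addresses different questions. Karmarkar and Lakshman (1996) give global algorithms for approximate GCDs. Karow and Mengi (2015) and Das and Bora (2019) characterize and bound distances to prescribed eigenvalues and elementary divisors. Guglielmi et al. (2017) compute upper bounds on the real Frobenius stability radius, and Lalhriatpuia, Saha and Sharma (2026) treat prescribed multiplicities by nonlinear programming. Algebraic methods for quadratic maps (Grigoriev and Pasechnik, 2005) take time exponential in the number of quadratic forms, which here grows with $r$. Noferini and Poloni (2026) survey the area.

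This paper makes two contributions.

- We find, in expected polynomial time, a perturbation within a factor $O(\log^{3/2}(2r))$ of the infimum over all perturbations and all eigenvalues, up to an additive tolerance (Theorem 4.3 and Corollary 4.4). The factor is independent of the dimension, the degree and the coefficients. The only restriction placed on perturbations is a positive degree bound for each column.
- We prove that the unstructured problem has no polynomial-time approximation scheme unless P = NP, even for pencils (Theorem 5.1).

Some tolerance is necessary because infima can be unattainable. For example, the pencils $(1-\varepsilon t)I$ have McCoy rank zero, while their limit $I$ has McCoy rank $n$.

Section 2 gives notation and background. Section 3 introduces a convex relaxation and shows how to round it. Section 4 gives the global algorithm, and Section 5 proves hardness. Section 6 lists some open questions.

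## 2. Preliminaries

### 2.1. Notation and Problem Statement

We write $\|\cdot\|$ for the Euclidean norm of all coefficients of a vector, matrix or matrix polynomial, and $\|\cdot\|_2$ for the spectral norm. A real symmetric matrix $q$ is identified with the form $q[x]=x^Tqx$. A complex number is *rational* if its real and imaginary parts are. Polynomials are stored densely, and running times count bit operations.

Fix integers $d_1,\dots,d_n\ge1$ with maximum $d$. Let $\mathcal V$ be the space of real $n\times n$ matrix polynomials whose $j$th column has degree at most $d_j$. The *unstructured* case is $d_1=\dots=d_n$.

**Problem 2.1 (Lower McCoy Rank Approximation).** Given $\mathcal A\in\mathcal V$ and $1\le r\le n$, estimate
$$
\operatorname{dist}_r(\mathcal A)=\inf\Bigl\{\|\Delta\mathcal A\| : \Delta\mathcal A\in\mathcal V,\ \min_{\omega\in\mathbb C}\operatorname{rank}(\mathcal A+\Delta\mathcal A)(\omega)\le n-r\Bigr\},
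$$
and find a feasible perturbation of comparable norm.

The case $r=2$ is the distance to a non-trivial Smith form.

### 2.2. Reduction to Scalar Matrices

Let $p=\sum_j(d_j+1)$. Let $\mathcal N(t)$ be the $p\times n$ block diagonal matrix with blocks $(1,t,\dots,t^{d_j})^T$. Each perturbation is uniquely $\Delta\mathcal A=-\Delta\mathcal N$ with $\Delta\in\mathbb R^{n\times p}$, and $\|\Delta\mathcal A\|=\|\Delta\|$. For $\omega\in\mathbb C$ put $M=\mathcal A(\omega)$, $N=\mathcal N(\omega)$ and
$$
f(\omega)=\min\{\|\Delta\| : \Delta\in\mathbb R^{n\times p},\ \dim\ker(M-\Delta N)\ge r\}.
$$
Then $\operatorname{dist}_r(\mathcal A)=\inf_\omega f(\omega)$.

The reversal $\mathcal A(t)\mapsto\mathcal A(1/t)\operatorname{diag}(t^{d_j})$ is an isometry of $\mathcal V$. It exchanges the problems at $\omega\ne0$ and at $1/\omega$.

**Lemma 2.2.** *Suppose that $\operatorname{dist}_r(\mathcal A)<1$. Let $0<\gamma\le 1/(d^2(\|\mathcal A\|+1))$ and $\beta_{\min}=\gamma/(3(d+1))$. For $\mathcal A$ or its reversal, one of the following holds.*

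*(a) There is a real $\omega$ with $f(\omega)<2$.*

*(b) There is a non-real $\omega$ with $f(\omega)<1$ and $\|\Im Nz\|\ge\beta_{\min}\|Nz\|$ for all $z\in\mathbb C^n$.*

*Proof.* After reversal and conjugation we have $f(\omega)<1$ with $|\omega|\le1$ and $\Im\omega\ge0$. Let $\mathcal B$ be the corresponding perturbed polynomial.

If $\Im\omega\le\gamma$, then $\|\mathcal B(\Re\omega)-\mathcal B(\omega)\|\le d^2\gamma\|\mathcal B\|\le1$. By the Eckart–Young theorem, the real matrix $\mathcal B(\Re\omega)$ is within distance $1$ of a real matrix of rank at most $n-r$. Changing the constant coefficient gives (a).

If $\Im\omega>\gamma$, then $\gamma\|\Re z\|\le\|\Im(\omega z)\|+\|\Im z\|$. Both $z$ and $\omega z$ are subvectors of $Nz$, so $\|z\|\le3\gamma^{-1}\|\Im Nz\|$. Since $\|Nz\|\le(d+1)\|z\|$, we obtain (b). ∎

### 2.3. Real Forms on Complex Subspaces

Given $\beta_1,\dots,\beta_m>0$, let
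$$
J=\bigoplus_{a=1}^m\begin{pmatrix}0&\beta_a^{-1}\\-\beta_a&0\end{pmatrix},\qquad J^2=-I. \tag{1}
$$
The next lemma is a version of the inertia theorem of Bernhardsson, Rantzer and Qiu (1998). We include a proof because we need the construction.

**Lemma 2.3.** *Let $q$ be real symmetric, and suppose that $q+sJ^TqJ$ has at least $2r$ positive eigenvalues for every $s\in[0,1]$. For every $\varepsilon>0$ there is a $J$-invariant subspace of dimension $2r$ on which $q+\varepsilon I$ is positive definite. For rational data, a rational basis of such a subspace can be found in polynomial time.*

*Proof.* Write $q'=J^TqJ$. For $D=\bigoplus_a\operatorname{diag}(\beta_a^2,a+1)$, the matrix $D^{-1}J^TDJ$ has the distinct eigenvalues $(a+1)^{\pm1}$. Replace $q$ by $q+\tau D$, where $\tau>0$ and $\tau D\preceq\varepsilon I$. This preserves the hypothesis. By taking a discriminant, we see that for all but $O(m^2)$ values of $\tau$ the new $q$ is invertible and $q^{-1}q'$ has simple spectrum. Fix such a $\tau$.

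Eigenvectors for different eigenvalues are orthogonal for both bilinear forms. If $e$ has eigenvalue $\mu$, then $Je$ has eigenvalue $1/\mu$. We cannot have $|\mu|=1$, since then $Je=\alpha\bar e$ and $-e=|\alpha|^2e$. Thus $\mathbb R^{2m}$ is a direct sum of blocks $E\oplus JE$, where $E$ is a real eigenline or the real plane belonging to a non-real conjugate pair. All these spaces $E$ and $JE$ are mutually orthogonal for $q$ and $q'$.

Suppose that $E$ is a plane. In a complex coordinate $\zeta$ on $E$, the two forms are $\Re(\zeta^2)$ and $\Re(\mu\zeta^2)$ with $\mu\notin\mathbb R$. Both are positive at some $x\in E$, so $q$ is positive definite on $\operatorname{span}(x,Jx)$. The block contributes exactly two positive eigenvalues to each $q+sq'$.

Suppose that $E=\mathbb Re$. If $q[e]$ and $q[Je]$ are both positive, we again obtain a positive invariant plane and a contribution of two. If both are negative, the block contributes nothing. In each remaining block we can normalize so that $q[e]=1$ and $q[Je]=-\kappa<0$. There $q+sq'=\operatorname{diag}(1-s\kappa,\ s-\kappa)$.

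Suppose that $r'>0$ further planes are needed, and order the remaining blocks so that $\kappa_1\le\kappa_2\le\cdots$. The hypothesis gives
$$
\#\{j:s\kappa_j<1\}+\#\{j:\kappa_j<s\}\ge2r'\qquad(0\le s\le1).
$$
Taking $s=0$ shows that there are at least $2r'$ such blocks. For $i\le r'$ and $j=2r'+1-i$ we have $\kappa_i\kappa_j<1$. Otherwise $s=\min(1,\kappa_i)$ would make the left side at most $(j-1)+(i-1)<2r'$.

Choose $\alpha$ with $\kappa_i<\alpha^2<1/\kappa_j$, and put $x=e_i+\alpha Je_j$. Then
$$
q[x]=1-\alpha^2\kappa_j>0,\qquad q[Jx]=\alpha^2-\kappa_i>0,\qquad x^TqJx=0 .
$$
These $r'$ pairs of blocks supply the missing planes.

For rational data, each sign test and each vector $x$ involves a bounded number of eigenvalues of a rational matrix. Root separation bounds allow the tests to be made in polynomial time. They also allow each $x$ to be chosen with $\|x\|$, $1/q[x]$ and $1/q[Jx]$ at most exponential in a polynomial of the input size. The $q$-Gram matrix of all the vectors $x,Jx$ is diagonal. It therefore stays positive definite when each $x$ is rounded to polynomially many bits. ∎

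## 3. What Replaces the SVD for Real Perturbations?

In this section $\omega$, and hence $M$ and $N$, are fixed.

### 3.1. Fractional Kernels

Our relaxation combines the scaling of imaginary parts used by Qiu et al. (1995) with the familiar replacement of projectors by positive semidefinite contractions (Overton and Womersley, 1992).

**Definition 3.1 (Fractional Kernel).** Given finitely many pairs $(z_a,\beta_a)\in\mathbb C^n\times(0,1]$, define real vectors by
$$
Nz_a=u_a+i\beta_av_a,\qquad Mz_a=u_a'+i\beta_av_a'.
$$
Put $U=[u_1,v_1,u_2,v_2,\dots]$ and $U'=[u_1',v_1',u_2',v_2',\dots]$. The pairs form a *fractional kernel* if $\|U\|_2\le1$ and $\|U\|^2\le2r$. Its *size* is $\sum_a\min(\|u_a\|^2,\|v_a\|^2)$, and its *cost* is $\|U'\|$.

**Lemma 3.2.** *If $\omega\notin\mathbb R$, there is a fractional kernel of cost at most $f(\omega)$ that consists of $r$ pairs and has $U^TU=I$. In particular, its size is $r$.*

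*Proof.* Take an optimal $\Delta$ and an $r$-dimensional subspace of $\ker(M-\Delta N)$. By the Takagi factorization, this subspace has a basis with
$$
(Nz_a)^*Nz_b=\delta_{ab},\qquad (Nz_a)^TNz_b=\sigma_a\delta_{ab},\qquad\sigma_a\ge0 .
$$
The vectors $\Re Nz_a$ and $\Im Nz_a$ are then pairwise orthogonal, and $\|\Re Nz_a\|\ge\|\Im Nz_a\|$. The latter norm is non-zero, because $z_a$ and $\omega z_a$ cannot both be real. Rescale $z_a$ and choose $\beta_a$ so that $u_a,v_a$ are unit vectors. Since $\Delta$ is real, $U'=\Delta U$, and so $\|U'\|\le\|\Delta\|$. ∎

The converse holds up to a polylogarithmic factor.

**Theorem 3.3.** *There is an absolute constant $c_0$ with the following property. If a fractional kernel has size at least $r-1/8$ and cost $\rho$, then there is a real $\Delta$ with*
$$
\dim\ker(M-\Delta N)\ge r,\qquad\|\Delta\|\le c_0\log^{3/2}(2r)\,\rho .
$$
*For rational data, a rational such $\Delta$ can be found in expected polynomial time.*

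We will use Lemma 2.3, which needs $2r$ positive eigenvalues at every scale $s$. The size of a fractional kernel gives only a lower bound on a trace at each scale. We first turn such a trace bound into an eigenvalue count at one scale. We then make a single correction serve all scales.

### 3.2. A Single Scale

**Lemma 3.4.** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$ be an integer, let $0\preceq G\preceq I$ satisfy $\operatorname{tr}G\ge k-1/2$, and let $0<\theta\le1/2$. Let $x_1,\dots,x_k$ be independent centred Gaussian vectors with covariance $I-G$, and put*
$$
Y=\theta^{-1}I+\sum_{l=1}^k\frac{x_lx_l^T}{l}.
$$
*With probability at least $1-36e^{-c/\theta}$, we have $G\succeq Y^{-1}/24$ on some $k$-dimensional subspace.*

*Proof.* It suffices to show that $G^{1/2}YG^{1/2}$ has $k$ eigenvalues at least $1/24$, since $Y^{1/2}GY^{1/2}$ has the same spectrum. Let $E$ be the span of the eigenvectors of $G$ with eigenvalue at least $\theta$, and let $P$ be the orthogonal projector onto $E$. If $\dim E\ge k$, the term $\theta^{-1}I$ suffices. Otherwise put
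$$
j=k-\dim E,\qquad\tau=\operatorname{tr}\bigl((I-P)G\bigr),\qquad\tau'=\operatorname{tr}\bigl(P(I-G)\bigr).
$$
The trace hypothesis reads $\tau\ge j-1/2+\tau'$. Hence $j\le2\tau$ and $\tau'\le\tau$.

Let $H=(2\tau)^{-1/2}[x_1,\dots,x_j]$, and set
$$
F=\theta^{1/2}PH,\qquad F'=G^{1/2}(I-P)H .
$$
Each of $F,F'$ has independent, identically distributed Gaussian columns, whose covariance $\Sigma$ satisfies $\|\Sigma\|_2\le\theta/(2\tau)\le\theta/j$. For $F$ we have $\operatorname{tr}\Sigma\le1/2$. For $F'$ we have $1/4\le\operatorname{tr}\Sigma\le1/2$.

For a unit vector $\alpha$, the variable $\|F\alpha\|^2$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\Sigma$. Bernstein's inequality gives
$$
\Pr\Bigl(\bigl|\,\|F\alpha\|^2-\operatorname{tr}\Sigma\,\bigr|>1/16\Bigr)\le2e^{-cj/\theta}.
$$
The unit sphere has a $1/4$-net of at most $9^j$ points, and the norm of a symmetric matrix is at most twice the maximum modulus of its form on the net (Vershynin, 2018, Chapters 2 and 4). So $\|F^TF-(\operatorname{tr}\Sigma)I\|_2\le1/8$, except with probability $2(9e^{-c/\theta})^j$. The same holds for $F'$. We may assume $9e^{-c/\theta}\le1$, as the lemma is otherwise vacuous. With the stated probability, therefore,
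$$
\|F\|_2\le1,\qquad F'^TF'\succeq I/8 .
$$

Define $B$ on the $k$-dimensional space $E\oplus\mathbb R^j$ by $B(y,\alpha)=G^{1/2}(\theta^{-1/2}y+H\alpha)$. Since $1/l\ge1/(2\tau)$ for $l\le j$, we have $BB^T\preceq G^{1/2}YG^{1/2}$. Splitting the image along $E$ and $E^\perp$ gives
$$
\|B(y,\alpha)\|^2\ge\|y+F\alpha\|^2+\|\alpha\|^2/8 .
$$
Thus $\|y\|^2+\|\alpha\|^2\le2\|y+F\alpha\|^2+3\|\alpha\|^2\le24\|B(y,\alpha)\|^2$, as required. ∎

### 3.3. All Scales at Once

The next lemma uses the dyadic decomposition from the proof of the Rademacher–Menshov inequality. Fix an ordering of the coordinates of $\mathbb R^{2m}$. Call a diagonal matrix *unimodal* if its diagonal entries lie in $[0,1]$ and all their superlevel sets are intervals in this ordering.

Let $L=\lceil\log_2(2m)\rceil+1$. For each $0\le i<L$, partition the coordinates into consecutive intervals of length $2^i$, the last possibly shorter. Define
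$$
\Psi(g)=2L\sum_{\mathcal I}(P_{\mathcal I}g)(P_{\mathcal I}g)^T,
$$
where the sum runs over the intervals of all $L$ partitions and $P_{\mathcal I}$ is the coordinate projector.

**Lemma 3.5.** *For every unimodal $D$ we have $(Dg)(Dg)^T\preceq\Psi(g)$. If $g$ is random and $\mathbb E\,gg^T\preceq I$, then $\mathbb E\,\Psi(g)\preceq2L^2I$.*

*Proof.* Every interval is a disjoint union of at most $2L$ dyadic intervals. Cauchy–Schwarz therefore proves the first claim for interval projectors. A unimodal $D$ is a convex combination of these, the empty interval included, and $x\mapsto xx^T$ is convex in the semidefinite order. For the second claim, each partition contributes at most $\sum P_{\mathcal I}=I$ to the expectation of the sum. ∎

**Lemma 3.6.** *Let $m\ge\max(2,r)$, and let $J$ be as in (1). Suppose that $0\preceq\Gamma\preceq I$ and*
$$
\sum_{a=1}^m\min(\Gamma_{2a-1,2a-1},\Gamma_{2a,2a})\ge r-1/4 .
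$$
*There is a random symmetric matrix $X\succeq I$ with $\mathbb EX\preceq O(\log^3m)\,I$ such that, with probability at least $4/5$, the form $q=\Gamma-X^{-1}$ satisfies the hypothesis of Lemma 2.3.*

*Proof.* Write $J=\Omega\Lambda$, where $\Lambda=\bigoplus_a\operatorname{diag}(\beta_a,\beta_a^{-1})$. The orthogonal matrix $\Omega$ swaps the coordinates of each pair, up to sign. Order the coordinates so that the diagonal of $\Lambda$ is non-decreasing.

For $s\in[0,1]$ put $\Phi_s=\arctan(\sqrt s\,\Lambda)$, $C_s=\cos\Phi_s$ and $S_s=\sin\Phi_s$. The matrices $C_s^2$, $C_sS_s$ and $S_s^2$ are unimodal. Congruence by $C_s$ takes $q+sJ^TqJ$ to
$$
q_s=C_sqC_s+S_s\Omega^Tq\,\Omega S_s=G_s-H_s,
$$
where
$$
G_s=C_s\Gamma C_s+S_s\Omega^T\Gamma\Omega S_s,\qquad H_s=C_sX^{-1}C_s+S_s\Omega^TX^{-1}\Omega S_s .
$$
We have $0\preceq G_s\preceq I$. Each diagonal entry of $G_s$ is a convex combination of the two diagonal entries of $\Gamma$ in its pair. Hence $\operatorname{tr}G_s\ge2r-1/2$.

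*Construction of $X$.* For $1\le l\le2r$, draw independent centred Gaussian vectors $g_l$ and $g_l'$ with covariances $I-\Gamma$ and $I-\Omega^T\Gamma\Omega$. Let $\theta^{-1}=c_1\log m$, with $c_1$ a large absolute constant, and put
$$
X_0=\theta^{-1}I+2\sum_{l=1}^{2r}\frac{\Psi(g_l)+\Psi(g_l')}{l},\qquad X=96\,(X_0+\Omega X_0\Omega^T).
$$
By Lemma 3.5, $\mathbb EX\preceq\chi I$ with $\chi=O(\theta^{-1}+\log^3m)$.

*One value of $s$.* The vectors $x_l=C_sg_l+S_sg_l'$ are independent and have covariance $I-G_s$. Form $Y$ from them as in Lemma 3.4, with $k=2r$. We have
$$
C_sx_l=C_s^2g_l+C_sS_sg_l',\qquad S_sx_l=C_sS_sg_l+S_s^2g_l' .
$$
Lemma 3.5 therefore gives $C_sYC_s\preceq X_0$ and $S_sYS_s\preceq X_0$.

It follows that $\|X^{-1/2}C_sY^{1/2}\|_2^2\le1/96$, which is to say $C_sX^{-1}C_s\preceq Y^{-1}/96$. The same argument applies to $S_s$ and $\Omega^TX\Omega$. Thus $H_s\preceq Y^{-1}/48$. By Lemma 3.4, except with probability $36e^{-c/\theta}$,
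$$
q_s\succeq H_s\succeq I/\|X\|_2\quad\text{on some subspace of dimension }2r. \tag{2}
$$

*All values of $s$.* The diagonal entries of $\Phi_s$ increase with $s$, and their sum is at most $\pi m$. So there is a deterministic set of $O(m^2\chi)$ values $s'$ such that every $s\in[0,1]$ has $\|\Phi_s-\Phi_{s'}\|_2\le1/(50m\chi)$ for one of them. For $c_1$ large enough, (2) holds at all these values with probability at least $9/10$. By Markov's inequality, $\|X\|_2\le\operatorname{tr}X\le20m\chi$ with probability at least $9/10$.

The matrix $q_s$ is the compression of $q\oplus\Omega^Tq\,\Omega$ by the isometry $\binom{C_s}{S_s}$, and $\|q\|_2\le1$. When both events occur,
$$
\|q_s-q_{s'}\|_2\le2\|\Phi_s-\Phi_{s'}\|_2\le\frac1{25m\chi}<\frac1{\|X\|_2}.
$$
Hence every $q_s$ has at least $2r$ positive eigenvalues. ∎

### 3.4. Recovering a Perturbation

*Proof of Theorem 3.3.* We first reduce the number of pairs to $m=2^{13}r^4$ by importance sampling. Discard pairs with $u_a=v_a=0$. Draw $m$ pairs independently with probabilities $\pi_a=(\|u_a\|^2+\|v_a\|^2)/\|U\|^2$, and multiply each selected $z_a$ by $(m\pi_a)^{-1/2}$.

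The new values of $UU^T$, the size and the squared cost are unbiased estimates of the old ones. The first is an average of $m$ independent matrices of norm at most $2r$, and the second is an average of $m$ independent numbers in $[0,r]$. By the Chebyshev and Markov inequalities:

- $UU^T$ changes by more than $1/(16r)$ with probability at most $1/8$;
- the size changes by more than $1/16$ with probability at most $1/32$;
- the cost exceeds $2\rho$ with probability at most $1/4$.

Divide the selected vectors by $(1+1/(16r))^{1/2}$. With probability at least $1/2$, we now have a fractional kernel with $m$ pairs, size at least $r-1/4+3/(256r)$ and cost at most $2\rho$.

For $w=(x_1,y_1,\dots,x_m,y_m)^T\in\mathbb R^{2m}$ let $z(w)=\sum_a(x_a-iy_a/\beta_a)z_a$. With $J$ as in (1),
$$
\Re Nz(w)=Uw,\qquad\Re Mz(w)=U'w,\qquad z(Jw)=iz(w). \tag{3}
$$
Apply Lemma 3.6 to $\Gamma=U^TU$. With probability at least $1/2$, its conclusion holds and, by Markov's inequality,
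$$
\operatorname{tr}(U'XU'^T)=O(\log^3(2r))\,\rho^2 .
$$
Lemma 2.3, with $\varepsilon=1/(2\operatorname{tr}X)$, gives a $J$-invariant subspace of dimension $2r$ on which $\Gamma\succeq X^{-1}/2$. Let the columns of $W$ be a basis of it, and define
$$
\Delta=U'W(W^T\Gamma W)^{-1}W^TU^T .
$$

The map $U$ is injective on this subspace. By (3), its image under $z$ is thus a complex subspace $K$ of dimension $r$. Since $\Delta UW=U'W$, the real part of $(M-\Delta N)z$ vanishes for all $z\in K$. As $iK=K$, the imaginary part vanishes too. Finally, $W(W^TX^{-1}W)^{-1}W^T\preceq X$ gives
$$
\|\Delta\|^2=\operatorname{tr}\bigl(U'W(W^T\Gamma W)^{-1}W^TU'^T\bigr)\le2\operatorname{tr}(U'XU'^T).
$$
This proves the bound.

For rational data, round the sampling multipliers down to nearby rationals; the slack $3/(256r)$ absorbs the error. Generating the Gaussians to polynomially many bits gives a rational $\widetilde X$ with $X\preceq\widetilde X\preceq X+I$. Replacing $X$ by $\widetilde X$ preserves the eigenvalue counts and at most doubles the trace bound. Lemma 2.3 returns a rational $W$, so $\Delta$ is rational and can be checked exactly. Each trial succeeds with constant probability, and we repeat until the check passes. ∎

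## 4. Lower McCoy Rank Approximation via Semidefinite Programming

It remains to choose the eigenvalue and to compute a fractional kernel. We discretize the graph of the relation $Nz\mapsto Mz$. Polynomially many samples suffice, even though the relevant eigenvalues may be extremely close together.

### 4.1. A Finite Set of Candidate Eigenvalues

Let $\eta=1/(256r^2)$. Take $\beta_{\min}$ from Lemma 2.2, using the largest admissible $\gamma$ that is a power of two. Let $\mathcal G$ consist of the numbers $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, down to the first one below $\beta_{\min}$. This grid has polynomial size. For $\beta\in\mathcal G$, let $\Pi_\beta(\omega)$ be the orthogonal projector onto
$$
\mathcal W_\beta(\omega)=\{(\Re Nz,\ \beta^{-1}\Im Nz,\ \Re Mz,\ \beta^{-1}\Im Mz):z\in\mathbb C^n\}\subseteq\mathbb R^{2p+2n}.
$$

**Lemma 4.1.** *For rational $\mathcal A$, one can compute in polynomial time a set $\mathcal C$ of non-zero rational complex numbers with the following property. For every $\omega\in\mathbb C$ there is $\omega'\in\mathcal C$, real if $\omega$ is real, such that $\|\Pi_\beta(\omega)-\Pi_\beta(\omega')\|_2\le\eta$ for all $\beta\in\mathcal G$.*

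*Proof.* The map defining $\mathcal W_\beta(\omega)$ is always injective. So the entries of $\Pi_\beta$ are rational functions of $(\Re\omega,\Im\omega)$ of degree $O(nd)$, with nowhere vanishing denominators and values in $[-1,1]$.

Subtract from each entry each multiple of $\eta/(2p+2n)$ in $[-1,1]$. Collect the non-zero numerators, together with the polynomial $\Re\omega$. This gives polynomially many bivariate polynomials of polynomial degree and bit size. Cylindrical algebraic decomposition in two variables finds, in polynomial time, a rational point in each connected component of the complement of their zero sets (Basu, Pollack and Roy, 2006).

Every $\omega$ lies in the closure of a component. On that closure each entry varies by at most $\eta/(2p+2n)$, which gives the norm bound. To obtain real candidates, repeat the construction in one variable on the real axis. ∎

### 4.2. The Relaxation

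Fix a candidate $\omega$. For each $\beta\in\mathcal G$ take a variable $Z_\beta\succeq0$ with range in $\mathcal W_\beta(\omega)$, and denote its four diagonal blocks by $Z_\beta^u,Z_\beta^v,Z_\beta^{u'},Z_\beta^{v'}$. Consider the semidefinite program
$$
\max\sum_\beta\min(\operatorname{tr}Z_\beta^u,\operatorname{tr}Z_\beta^v)\quad\text{subject to}\quad
\begin{cases}
\sum_\beta(Z_\beta^u+Z_\beta^v)\preceq I,\\
\sum_\beta\operatorname{tr}(Z_\beta^u+Z_\beta^v)\le2r,\\
\sum_\beta\operatorname{tr}(Z_\beta^{u'}+Z_\beta^{v'})\le1 .
\end{cases} \tag{4}
$$

A fractional kernel of cost at most $1$ with all $\beta_a\in\mathcal G$ gives a feasible point, by summing the outer products of the vectors $w_a=(u_a,v_a,u_a',v_a')$. The objective value is at least its size.

For the converse we use the decomposition of Sturm and Zhang (2003). Factor $Z_\beta=BB^T$, and let $B_u,B_v$ be the first two block rows of $B$. Plane rotations of the columns of $B$ make the diagonal of $B_u^TB_u-B_v^TB_v$ constant. All columns then have the same value of $\|u\|^2-\|v\|^2$. Together, the columns for all $\beta$ give a fractional kernel of cost at most $1$ whose size equals the objective value.

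**Lemma 4.2.** *Suppose that $\operatorname{dist}_r(\mathcal A)<1$. For $\mathcal A$ or its reversal, either some real $\omega'\in\mathcal C$ has $f(\omega')\le5$, or (4) has value at least $r-1/16$ at some $\omega'\in\mathcal C$.*

*Proof.* Take $\omega$ from Lemma 2.2 and $\omega'$ from Lemma 4.1.

In case (a), there is a real $n\times r$ matrix $B$ such that $NB$ has orthonormal columns and $\|MB\|<2$. Project the corresponding vectors of $\mathcal W_1(\omega)$ onto $\mathcal W_1(\omega')$. The total change has norm at most $\eta\sqrt{r+4}\le1/2$. We obtain a real $B'$ with $\sigma_{\min}(\mathcal N(\omega')B')\ge1/2$ and $\|\mathcal A(\omega')B'\|\le5/2$. The perturbation $\mathcal A(\omega')B'(\mathcal N(\omega')B')^+$ shows that $f(\omega')\le5$.

In case (b), take the fractional kernel of Lemma 3.2. It has $\beta_a\ge\beta_{\min}$ and $\sum_a\|w_a\|^2\le3r$. Round $\beta_a$ up to the next $\beta\in\mathcal G$, multiply $v_a$ and $v_a'$ by $\beta_a/\beta$, and project the resulting vector onto $\mathcal W_\beta(\omega')$. The total change has norm at most $e=2\eta\sqrt{3r}\le1/(64r)$. After division by $1+e$ we have a fractional kernel at $\omega'$ of cost at most $1$. Its size is at least
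$$
r\Bigl(\frac{1-e}{1+e}\Bigr)^2\ge r(1-4e)\ge r-\frac1{16}.\qquad∎
$$

### 4.3. The Global Algorithm

**Theorem 4.3.** *There is a function $\lambda(r)=O(\log^{3/2}(2r))$ and a Las Vegas algorithm with the following specification. The input is a rational $\mathcal A\in\mathcal V$, an integer $1\le r\le n$ and a rational $\delta>0$. In expected polynomial time the algorithm either*

1. *reports, correctly, that $\operatorname{dist}_r(\mathcal A)\ge\delta$; or*
2. *returns a rational $\Delta\mathcal A\in\mathcal V$ and a rational $\omega\in\mathbb C$ with*
$$
\operatorname{rank}(\mathcal A+\Delta\mathcal A)(\omega)\le n-r,\qquad\|\Delta\mathcal A\|\le\lambda(r)\,\delta .
$$

*Proof.* Rescale so that $\delta=1$, and take $\lambda(r)=\max\{6,c_0\log^{3/2}(2r)\}$. Perform the following two steps for $\mathcal A$ and for its reversal. The candidates are non-zero, so a solution for the reversal converts to one for $\mathcal A$.

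First consider each real candidate. There $f(\omega)^2$ is the sum of the $r$ smallest eigenvalues of the definite pair $(M^TM,N^TN)$. A rational approximation $B$ to the corresponding eigenvectors gives an exactly feasible $\Delta=MB(NB)^+$ of norm at most $f(\omega)+1$. Return it if its norm is at most $6$.

Next solve (4) at each candidate. Use a rational orthogonal basis of each $\mathcal W_\beta(\omega)$ whose vectors have lengths in $[1,2]$. In these coordinates the feasible set has polynomial diameter. It also contains a ball of inverse polynomial radius about a small multiple of the identity. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore finds, in polynomial time, a feasible point within $1/32$ of the optimum.

If this point has value at least $r-3/32$, decompose it as in Section 4.2. Shrinking the vectors slightly and rounding their coordinates gives a rational fractional kernel of size at least $r-1/8$ and cost at most $1$. Return the perturbation supplied by Theorem 3.3.

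If neither step returns a perturbation, then $\operatorname{dist}_r(\mathcal A)\ge1$ by Lemma 4.2. ∎

**Corollary 4.4.** *Given a rational $\mathcal A\in\mathcal V$, an integer $1\le r\le n$ and $0<\varepsilon<1$, one can compute $\Delta\mathcal A\in\mathcal V$ such that $\mathcal A+\Delta\mathcal A$ has McCoy rank at most $n-r$ and*
$$
\|\Delta\mathcal A\|\le\max\{2\lambda(r)\operatorname{dist}_r(\mathcal A),\ \varepsilon\}.
$$
*The expected time is polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Start with a power of two $\delta\ge\|\mathcal A\|$ and the perturbation $-\mathcal A$. Repeatedly halve $\delta$ and apply Theorem 4.3. Stop when it reports a lower bound, or when it returns a perturbation with $\lambda(r)\delta\le\varepsilon$. Output the last perturbation found. ∎

Randomness enters only through Theorem 3.3. In particular, the lower bounds on the distance are computed deterministically.

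## 5. Hardness of the Unstructured Problem

**Theorem 5.1.** *There is a constant $\xi>0$ such that approximating $\operatorname{dist}_r(\mathcal A)$ within a factor $1+\xi$ is NP-hard when $r$ is part of the input. This holds for $d_1=\dots=d_n=1$ and integer coefficients bounded by a polynomial in $n$.*

The reduction passes through a problem on projectors. For real symmetric $S,T$ of even order $\nu$, put $k=\nu/2$ and
$$
g(Q)=\|(I-\bar Q)SQ\|^2+\|\bar QTQ\|^2,\qquad g_{\min}=\min_Qg(Q),
$$
where $Q$ ranges over complex orthogonal projectors of rank $k$. All implied constants in this section are absolute.

### 5.1. From Cuts to Projectors

We use two known results.

- There is $\alpha_0>0$ for which the following is NP-hard. Given a cubic graph on $b$ vertices, estimate within $\alpha_0b$ the least number $\operatorname{uncut}$ of edges left uncut by a bipartition (Berman and Karpinski, 1999; Alimonti and Kann, 2000).
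- The group $\mathrm{EL}_3(\mathbb Z[x])$, generated by the twelve elementary matrices $e_{ij}(1),e_{ij}(x)$, has property (T). This is due to Shalom and Vaserstein; see Ershov and Jaikin-Zapirain (2010, Theorem 1.1). Thus, in any unitary representation, a vector moved by at most $\delta$ by each generator lies within $O(\delta)$ of an invariant vector.

Applying property (T) to approximately commuting matrices is a familiar device in operator algebras (Wassermann, 1991).

**Lemma 5.2.** *From a cubic graph on $b$ vertices and a fixed $0<\eta\le1$, one can construct real symmetric $S,T$ of order $\nu=24h$, where $h=bD$ and $D=O(b^2)$, such that $\|S\|_2,\|T\|_2\le24/\eta$ and*
$$
g_{\min}=2\eta^2D\operatorname{uncut}+O(\eta^3h).
$$
*Their entries can be computed to polynomially many bits in polynomial time.*

*Proof.* Choose a prime $\ell$ with $b\le\ell\le2b$, and label the vertices by distinct elements $v\in\mathbb F_\ell$. Evaluation at $x=v$ maps $\mathrm{EL}_3(\mathbb Z[x])$ onto $\mathrm{SL}_3(\mathbb F_\ell)$, which acts doubly transitively on the projective plane. The functions with sum zero therefore form an absolutely irreducible orthogonal representation $\pi_v$ of dimension $D=\ell^2+\ell$.

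These representations are pairwise inequivalent, because $e_{12}(x-v)$ acts trivially in $\pi_v$ alone. Let $O_1,\dots,O_{12}$ be the matrices of the generators in $\bigoplus_v\pi_v$. By Schur's lemma, their commutant consists of the matrices $\operatorname{diag}(y)\otimes I_D$.

Let $A$ be the adjacency matrix of the graph tensored with $I_D$. Divide $\mathbb R^\nu$ into twelve left and twelve right blocks of size $h$, and put
$$
S=\eta^{-1}\operatorname{diag}(1,\dots,24)\otimes I_h .
$$
The block of $T$ joining left block $i$ to right block $j$ is $T_{ij}=O_i$ if $i=j$, and $T_{ij}=I$ otherwise. The opposite block is its transpose. The first left and first right diagonal blocks of $T$ equal $\eta A$. All other blocks vanish, so $\|T\|_2\le15$.

For a real block diagonal projector $Q'$ with left blocks $L_i$ and right blocks $R_j$,
$$
g(Q')=\|Q'TQ'\|^2=2\sum_{i,j}\|L_iT_{ij}R_j\|^2+\eta^2\bigl(\|L_1AL_1\|^2+\|R_1AR_1\|^2\bigr). \tag{5}
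$$
For a bipartition $y\in\{0,1\}^b$, let $P_y=\operatorname{diag}(y)\otimes I_D$. Taking $L_i=P_y$ and $R_j=I-P_y$ gives
$$
g_{\min}\le2\eta^2D\operatorname{uncut}\le3\eta^2h .
$$

Conversely, let $Q$ be a minimizer. The matrix $\bar QSQ$ is symmetric and $(SQ)^T=\bar QS$, so $\|SQ-\bar QS\|\le2\sqrt{g_{\min}}$. With the blocks numbered $1,\dots,24$, block $(i,j)$ of this difference is
$$
\eta^{-1}\bigl((i-j)\Re Q_{ij}+\sqrt{-1}\,(i+j)\Im Q_{ij}\bigr).
$$
Thus $Q$ is within $O(\eta^2\sqrt h)$ of the real part of its block diagonal. A nearest rank $k$ projector $Q'$ to that matrix is a spectral projector, and can be chosen real and block diagonal. It satisfies $\|Q-Q'\|=O(\eta^2\sqrt h)$. Consequently
$$
\|Q'TQ'\|\le\sqrt{g_{\min}}+O(\eta^2\sqrt h)=O(\eta\sqrt h). \tag{6}
$$

Write $\approx$ for equality up to an error of norm $O(\eta\sqrt h)$. The blocks of $Q'$ satisfy
$$
\|L_i+T_{ij}R_jT_{ij}^T-I\|^2=h-\operatorname{tr}L_i-\operatorname{tr}R_j+2\|L_iT_{ij}R_j\|^2 .
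$$
Sum over all $144$ pairs. The terms $h-\operatorname{tr}L_i-\operatorname{tr}R_j$ sum to zero, since $\operatorname{tr}Q'=12h$. By (5) and (6), $L_i+T_{ij}R_jT_{ij}^T\approx I$ for every pair.

The pairs with $i\ne j$ give $L_i\approx L_1$ and $R_j\approx I-L_1$ for all $i,j$. The pairs with $i=j$ then give $O_iL_1O_i^T\approx L_1$. Property (T), applied to the action by conjugation, shows that $L_1\approx\operatorname{diag}(y)\otimes I_D$ for a real vector $y$. A nearest projector to this matrix is obtained by rounding $y$, so we may take $y\in\{0,1\}^b$.

We now have $L_1\approx P_y$ and $R_1\approx I-P_y$. The last term of (5) yields
$$
\|Q'TQ'\|\ge\eta\sqrt{2D\operatorname{uncut}}-O(\eta^2\sqrt h).
$$
Combining this with (6) and squaring completes the proof. ∎

### 5.2. From Projectors to Pencils

Assume now that $\|S\|_2,\|T\|_2\le1$ and $0<\epsilon\le1/4$. Put
$$
S_1=\epsilon(S+T),\qquad S_2=\epsilon(S-T),\qquad M_0=\bigl(I+\tfrac35\epsilon^2S^2\bigr)^{1/2},
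$$
$$
P_j=(I+S_j)^{1/2}\oplus(I-S_j)^{1/2},\qquad E_l=\begin{pmatrix}0&I_l\\-I_l&0\end{pmatrix}.
$$
Define a real pencil of order $n=6\nu$ by
$$
\mathcal A(t)=\nu^2\bigl(tI-\tfrac12E_{2\nu}\bigr)\ \oplus\ P_1^{-1}\Bigl(\nu\bigl(tI-\tfrac12E_\nu\bigr)+(M_0\oplus M_0)\Bigr)P_2^{-1},
$$
and let $r=2\nu+k$. The first summand forces the multiple eigenvalue to lie near $\pm i/2$. The second encodes $g$.

**Lemma 5.3.** *For sufficiently large $\nu$,*
$$
\tfrac58\operatorname{dist}_r(\mathcal A)^2=k+\tfrac35\epsilon^2g_{\min}+O(\epsilon^3\nu+\sqrt\nu).
$$

*Proof.* Let $V=2^{-1/2}\binom{I}{iI}$ and $V_j=P_jV$. Then $E_\nu V=iV$, $V_j^*V_j=I$ and $V_j^TV_j=S_j$. For a real pencil $\mathcal D$ of order $2\nu$, define $\mathcal L\mathcal D=V_1^*\mathcal D(i/2)V_2$, and let
$$
\phi=\min\{\|\mathcal D\|:\operatorname{rank}(M_0+\mathcal L\mathcal D)\le\nu-k\}.
$$

*Estimating $\phi$.* Use the real inner product $\langle F,F'\rangle=\Re\operatorname{tr}(F^*F')$. With $Z=V_1FV_2^*$, the adjoint of $\mathcal L$ is $\mathcal L^*F=\Re Z+\tfrac t2\Im Z$. Hence
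$$
\|\mathcal L^*F\|^2=\tfrac58\|F\|^2+\tfrac38\Re\operatorname{tr}(F^TS_1FS_2).
$$
So $\mathcal L\mathcal L^*=\tfrac58(I+\mathcal E)$, where $\mathcal E$ is self-adjoint, has operator norm at most $\tfrac{12}5\epsilon^2$, and satisfies $\langle F,\mathcal EF\rangle=\tfrac35\Re\operatorname{tr}(F^TS_1FS_2)$. By least squares, $\tfrac58\phi^2$ is the minimum of
$$
\langle F,(I+\mathcal E)^{-1}F\rangle=\|F\|^2-\langle F,\mathcal EF\rangle+O(\epsilon^4)\|F\|^2 \tag{7}
$$
over all $F$ with $\operatorname{rank}(M_0+F)\le\nu-k$.

These are the matrices $F=-M_0Q+F'$, where $Q$ is a rank $k$ projector and $F'Q=0$. They satisfy
$$
\|F\|^2=k+\tfrac35\epsilon^2\|SQ\|^2+\|F'\|^2 .
$$
Since (7) equals $(1+O(\epsilon^2))\|F\|^2$, comparison with $F'=0$ shows that a minimizer has $\|F'\|=O(\epsilon\sqrt\nu)$. Whenever $F'$ obeys this bound, $\|F+Q\|=O(\epsilon\sqrt\nu)$, and so
$$
\langle F,\mathcal EF\rangle=\langle Q,\mathcal EQ\rangle+O(\epsilon^3\nu)=\tfrac35\epsilon^2\bigl(\|\bar QSQ\|^2-\|\bar QTQ\|^2\bigr)+O(\epsilon^3\nu).
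$$
Then (7) equals $k+\tfrac35\epsilon^2g(Q)+\|F'\|^2+O(\epsilon^3\nu)$. Therefore
$$
\tfrac58\phi^2=k+\tfrac35\epsilon^2g_{\min}+O(\epsilon^3\nu).
$$
In particular $\phi=O(\sqrt\nu)$, and it remains to prove that $\operatorname{dist}_r(\mathcal A)=\phi+O(1)$.

Multiply the second summand of $\mathcal A$ by $P_1$ on the left and $P_2$ on the right. Then diagonalize $E_{2\nu}$ and $E_\nu$ unitarily, using $[V,\bar V]$ for the latter. These transformations and their inverses have bounded spectral norm. They take $\mathcal A(t)$ to
$$
\nu^2(t-\tfrac i2)I_{2\nu}\ \oplus\ \nu^2(t+\tfrac i2)I_{2\nu}\ \oplus\ \bigl(\nu(t-\tfrac i2)I+M_0\bigr)\ \oplus\ \bigl(\nu(t+\tfrac i2)I+M_0\bigr). \tag{8}
$$

*Lower bound.* Suppose that $\|\Delta\mathcal A\|\le\phi$ and that $(\mathcal A+\Delta\mathcal A)(\omega)$ has nullity at least $r$, where $\Im\omega\ge0$. Since $r>2\nu$, some non-zero null vector is supported on the first $4\nu$ coordinates. Hence $\nu^2|\omega-i/2|\le(1+|\omega|)\phi$, which gives $|\omega-i/2|=O(\nu^{-3/2})$.

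In the coordinates of (8), the perturbed matrix has rank at most $4\nu-k$. Delete its first block row and column. The principal submatrix on blocks two and four has order $3\nu$, and its inverse has spectral norm $O(1/\nu)$. Its Schur complement therefore has rank at most $\nu-k$.

The off-diagonal blocks have norm $O(\sqrt\nu)$, and $\|\nu(\omega-i/2)I_\nu\|=O(1)$. So this Schur complement is within $O(1)$ of $M_0+\mathcal L\mathcal D$, where $\mathcal D$ is the trailing $2\nu\times2\nu$ block of $\Delta\mathcal A$. Since $\mathcal L$ has a bounded right inverse, $\phi\le\|\Delta\mathcal A\|+O(1)$.

*Upper bound.* Add an optimal $\mathcal D$ to the second summand of $\mathcal A$, and evaluate at $i/2$. The first summand has nullity $2\nu$. In the second, the Schur complement of the last block of (8) is within $O(1)$ of $M_0+\mathcal L\mathcal D$. A complex correction of norm $O(1)$ thus gives it nullity at least $k$. Any complex matrix $Z$ is the value at $i/2$ of the real pencil $\Re Z+2t\,\Im Z$. Hence $\operatorname{dist}_r(\mathcal A)\le\phi+O(1)$. ∎

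*Proof of Theorem 5.1.* Take $S,T$ from Lemma 5.2, multiply them by $\eta/24$, and form $\mathcal A$. Approximate its coefficients to within $1/\nu$ by multiples of $1/\nu$. Since $\operatorname{dist}_r$ is $1$-Lipschitz, it changes by $O(1)$, and Lemma 5.3 remains valid. Multiplying by $\nu$ gives integer coefficients of magnitude $O(\nu^3)$.

By Lemmas 5.2 and 5.3, an estimate of the distance within a factor $1+\xi$ determines $\operatorname{uncut}$ with error
$$
O\bigl(\eta+\eta^{-4}(\epsilon+\xi\epsilon^{-2})\bigr)\,b+o(b).
$$
Choose first $\eta$, then $\epsilon$, and then $\xi$ to be sufficiently small constants. The error is then less than $\alpha_0b$ for all large $b$. ∎

## 6. Conclusion and Open Problems

For unstructured and column degree bounded real perturbations, lower McCoy rank approximation has a polynomial-time algorithm with a global polylogarithmic guarantee, up to an additive tolerance. It has no polynomial-time approximation scheme unless P = NP. We do not know whether a constant factor is achievable. In the squared distance, our analysis loses two logarithms in Lemma 3.5 and one in the harmonic weights of Lemma 3.4.

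The running time is a polynomial of high degree, and we have not implemented the algorithm. It would be useful to know how well the rounded solutions of (4) serve as starting points for local iterations. Two further problems considered by Giesbrecht, Haraldson and Labahn (2018) lie outside our guarantee: preserving an arbitrary pattern of zero coefficients, and prescribing the degrees of all invariant factors.
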